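# Active Multiple Kernel Learning with One Random Bit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hong and Chae proposed active multiple kernel learning (AMKL) in order to keep $O(\sqrt T)$ regret while requesting only part of the labels. We determine how much randomness this goal requires on arbitrary streams. With none it is unattainable, and AMKL itself has linear regret. For the square loss, however, one fair coin, tossed once, is enough. We construct an efficient learner that reads any prescribed fraction above $2-\sqrt2\approx0.586$ of the labels and has expected regret $O(\log T)$, the best order possible even with all labels. The constant $2-\sqrt2$ is optimal among learners whose requests depend only on the inputs and the coin. With $b$ bits, the smallest feasible fraction lies between $2^{-b}$ and $O(2^{-b}\log b)$. For the absolute loss no constant number of bits suffices: with binary labels, the minimax regret is $\Theta(\sqrt T+2^{-b}T)$.

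## I. Introduction

Online multiple kernel learning (OMKL) predicts a stream of labels almost as well as the best function from a dictionary of kernels. With random features, it attains regret $O(\sqrt T)$ at a constant cost per round [2]. Because labels can be expensive, Hong and Chae [1] added a selection criterion that skips a label when the kernels agree, at most $M$ times in a row. They call the method AMKL, or AMKL-AKS when it also samples a subset of the kernels. They state $O(\sqrt T)$ regret bounds for both with no distributional assumption. In their least-squares experiments, AMKL-AKS reads between 54% and 88% of the labels.

The criterion of AMKL is deterministic. By contrast, label-efficient forecasters with worst-case guarantees toss a fresh coin in every round [3], [4]. This includes the recent adaptive rules of van der Hoeven et al. [5] and Castro et al. [6]. It is folklore that deterministic requests can be fooled. Replacing the coins by a fixed number of sampled seeds, as in Newman's argument [7], leaves an error term linear in $T$. Online algorithms with boundedly many random bits are studied in competitive analysis [8], [9], where a constant factor in the cost is acceptable. We know of no earlier learner that skips a constant fraction of the labels and has sublinear worst-case regret with a bounded number of random bits.

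**Our contributions:** For the square loss, we show that one random bit gives logarithmic regret with a label fraction arbitrarily close to $2-\sqrt2$. We also prove that no smaller fraction permits sublinear regret if the requests are determined by the inputs and the bit. More generally, $(1+o(1))\log_2(1/\rho)$ bits are necessary and sufficient for a fraction $\rho\to0$, whatever the horizon. For the absolute loss, we show that $(\frac12+o(1))\log_2T$ bits are necessary and sufficient for regret $O(\sqrt T)$. The lower bound also shows that Theorems 2 and 3 of [1] do not hold as stated.

The one-bit result may look impossible, since each outcome of the coin is a deterministic learner that can be fooled. To fool the first outcome, however, the stream must place unusual labels on the rounds that it skips. The second outcome reads those rounds and predicts them separately. If the schedule is balanced in feature space, no fixed function can do the same. The second outcome then has negative regret, which pays for the first.

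The idea of paying for skipped labels with the curvature of the loss appears, with fresh coins, in [5]. We also use the potential of online ridge regression [10], [11], matrix pessimistic estimators [12], jackknife-type bias correction [13], and Steffensen's inequality [14].

Section II fixes the model and Section III describes the learners. Section IV states and proves the bounds, with technical lemmas deferred to the appendices. Section V lists what remains open.

*Notations:* We write $[N]=\{1,\dots,N\}$. The all-ones vector is $\mathbf 1$, the $c$-th standard basis vector is $\iota_c$, and $\otimes$ is the Kronecker product. Unmarked norms are Euclidean or spectral. For a symmetric matrix $X$, the matrix $X_+$ is obtained by setting its negative eigenvalues to zero.

## II. Preliminaries

As in [1], kernel $i\in[P]$ is represented by a feature map
$$z_i(x)=D^{-1/2}\big(\sin\omega_{i1}^{\mathsf T}x,\dots,\sin\omega_{iD}^{\mathsf T}x,\ \cos\omega_{i1}^{\mathsf T}x,\dots,\cos\omega_{iD}^{\mathsf T}x\big)^{\mathsf T},$$
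so that $\|z_i(x)\|=1$. The maps are fixed and public. The comparator class is
$$\mathcal F=\{x\mapsto\theta^{\mathsf T}z_i(x):\ i\in[P],\ \|\theta\|\le1\}.$$
In round $t\in[T]$ the learner sees $x_t$, predicts, and decides whether to request $y_t\in[-1,1]$.

For $\rho\in(0,1)$, a *$(k,\rho)$-learner* consists of $k$ deterministic strategies, called *seeds*. Each requests at most $\rho T$ labels on every stream. One seed $s$ is drawn uniformly at the start, so $b$ random bits correspond to $k=2^b$. The learner is *input-driven* if the requests of each seed depend only on the inputs seen so far.

Let $\mathbb E_s$ denote the average over seeds and $\hat y_{t,s}$ the prediction of seed $s$. For a loss $\mathcal L$, define
$$\mathrm{regret}_T=\sup_{(x_t,y_t)_{t\le T}}\Big[\mathbb E_s\sum_{t}\mathcal L(\hat y_{t,s},y_t)-\min_{f\in\mathcal F}\sum_t\mathcal L(f(x_t),y_t)\Big].$$
Thus the stream may depend on everything except the drawn seed.

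We use three known facts.

- **(F1)** For symmetric matrices, $\operatorname{tr}\exp(X+Y)\le\operatorname{tr}(\exp X\exp Y)$. This is the Golden–Thompson inequality [15].
- **(F2)** For martingale differences $d_i$ and $j\ge2$, $\|\sum_id_i\|_{L^j}^2\le(j-1)\sum_i\|d_i\|_{L^j}^2$ [16].
- **(F3)** For convex 1-Lipschitz losses, consider OMKL with projected gradient descent, exponential weights and the doubling trick. It is deterministic, predicts in $[-1,1]$, and has regret $O(\sqrt{N\log 2P})$ on any $N$ labeled examples [2], [17].

## III. Methods

### A. Labeling Designs

Our square-loss learner assigns each round to a class, and each seed reads certain classes. A *design* consists of:

- a set $\mathcal C$ of $m$ classes with a positive probability vector $\pi$;
- for each seed $s$, a subset $\mathcal C_s\subseteq\mathcal C$ and an $m\times m$ matrix $H_s$.

Put $\bar H=\mathbb E_sH_s$ and $\|e\|_\pi^2=\sum_c\pi_ce_c^2$. We require:

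- **(d1)** $H_s\mathbf 1=\mathbf 1$, and the columns of $H_s$ outside $\mathcal C_s$ vanish.
- **(d2)** $A=\operatorname{diag}(a)\bar H$ is symmetric and positive definite for some positive vector $a$.
- **(d3)** $\mathbb E_s\|e-H_se\|_\pi^2<\operatorname{Var}_\pi(e)$ for every nonconstant $e\in\mathbb R^m$.

The *load* of the design is $\max_s\pi(\mathcal C_s)$. If the labels in class $c$ all equal $e_c$, then $H_se$ is the guess that seed $s$ forms from the classes it reads. Condition (d3) says that these guesses beat the best constant on average.

**Example 1 (one bit).** Let $0<\gamma<\sqrt2-1$, $\mathcal C=\{0,1,2\}$ and $\pi=(1-2\gamma,\gamma,\gamma)$. For $s=1,2$, let $\mathcal C_s=\{0,s\}$. With $d_s=e_s-e_0$ and a small $\kappa>0$, set
$$(H_se)_0=e_0+\kappa d_s,\qquad(H_se)_s=e_s,\qquad(H_se)_{3-s}=e_0+\gamma d_s .$$
Condition (d1) is clear. The choice $a=(2(1-\gamma)/\kappa,\,2,\,2)$ gives
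$$A=\begin{pmatrix}2(1-\gamma)(1-\kappa)/\kappa&1-\gamma&1-\gamma\\1-\gamma&1&\gamma\\1-\gamma&\gamma&1\end{pmatrix},$$
which is positive definite for small $\kappa$. Moreover,
$$\operatorname{Var}_\pi(e)=(\gamma-\gamma^2)(d_1^2+d_2^2)-2\gamma^2d_1d_2,$$
$$\mathbb E_s\|e-H_se\|_\pi^2=\tfrac12\big[\gamma+\gamma^3+(1-2\gamma)\kappa^2\big](d_1^2+d_2^2)-2\gamma^2d_1d_2 .$$
The difference is $\frac12[\gamma(1-2\gamma-\gamma^2)-(1-2\gamma)\kappa^2](d_1^2+d_2^2)$. Since $\gamma<\sqrt2-1$, condition (d3) holds for small $\kappa$. The load $1-\gamma$ can be made arbitrarily close to $2-\sqrt2$. ◇

Every design lets the seeds share a zero-sum correction. Let $\mathcal Z_s$ be the space of zero-sum vectors supported on $\mathcal C_s$. If $e$ is orthogonal to every $\mathcal Z_s$, then it is constant on each $\mathcal C_s$. Each $H_se$ is then a constant vector by (d1), so (d3) forces $e$ to be constant. Hence $\sum_s\mathcal Z_s=\mathbf 1^\perp$, and we can fix linear maps
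$$R_s:\mathbb R^m\to\mathcal Z_s\quad\text{with}\quad\mathbb E_sR_sx=x\ \text{ for all }x\perp\mathbf 1. \tag{1}$$

### B. The Proposed Learner for the Square Loss

Stack the features into unit vectors
$$z_t=P^{-1/2}(z_1(x_t),\dots,z_P(x_t))\in\mathbb R^n,\qquad n=2PD.$$
Fix a design and a number $\rho'$ strictly between its load and $\rho$. Define symmetric matrices $W_c$ by
$$e^{\mathsf T}W_ce=\mathbb E_s\big((H_se)_c-e_c\big)^2-e_c^2 .$$
By (d1) and (d3), $\sum_c\pi_cW_c\preceq-4\varepsilon I$ for some $\varepsilon>0$. Rescale $a$ so that $A\preceq\varepsilon I$. A first-order expansion shows that a small enough $\beta>0$ satisfies, for all $s$,
$$\sum_c\pi_c\exp\big(\beta(W_c+3\varepsilon I)\big)\preceq I,\qquad\sum_c\pi_c\exp\big(\beta(1_{\{c\in\mathcal C_s\}}-\rho')\big)\le1. \tag{2}$$
Finally, set
$$C_1=1+\varepsilon^{-1}\max_s\|H_s-I\|^2,\qquad\lambda=C_2\min\{n\log T,\sqrt{T\log T}\},$$
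where $C_2$ is a large constant depending on the design and on $\rho'$.

The vector $\theta_t\in\mathbb R^m\otimes\mathbb R^n$ has one block $\theta_{t,c}$ for each class. The matrix $S=\mathbf 1^{\mathsf T}\otimes I$ adds up the blocks. We write $N_t(s)$ for the number of requests that seed $s$ makes up to round $t$.

**Algorithm 1.** Start with $\theta_1=0$, $V_0=\lambda I_n$, and the $mn\times mn$ matrices $X_0=U_0=0$. Round $t$ has three steps.

*i) Labeling step.* For each class $c$, let $\tilde X_c=X_{t-1}+(W_c+3\varepsilon I)\otimes z_tz_t^{\mathsf T}$. Choose the first class $c$ that minimizes
$$\operatorname{tr}\big(\exp(\beta\tilde X_c)-I\big)+\sum_s\exp\big(\beta(N_{t-1}(s)+1_{\{c\in\mathcal C_s\}}-\rho't)\big). \tag{3}$$
Set $X_t=(\tilde X_c)_+$. Seed $s$ will request $y_t$ if and only if $c\in\mathcal C_s$.

*ii) Global step.* Set $V_t=V_{t-1}+z_tz_t^{\mathsf T}$ and $G_t=A\otimes V_t-X_t-U_{t-1}$. Solve for $g\in\mathbb R^n$ in
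$$S\,G_t(\iota_c\otimes g)=z_t. \tag{4}$$
Then put
$$v=G_t(\iota_c\otimes g)-\bar H^{\mathsf T}\iota_c\otimes z_t,\qquad v_s=(R_s\otimes I)v,\qquad U_t=U_{t-1}+2C_1\mathbb E_sv_sv_s^{\mathsf T}.$$
With $p=(\theta_{t,c'}^{\mathsf T}z_t)_{c'\in\mathcal C}$, seed $s$ predicts
$$\hat y_{t,s}=(H_sp)_c+v_s^{\mathsf T}\theta_t.$$

*iii) Local step.* Set $\theta_{t+1}=\theta_t+(y_t-p_c)\,\iota_c\otimes g$.

The class $c$, the vectors $g$ and $v_s$, and all the matrices depend only on the inputs. Block $c$ is updated only from labels of class $c$. By (d1) and (1), the prediction of seed $s$ involves only the blocks in $\mathcal C_s$. Each seed can therefore run the algorithm from its own labels. A round takes $O(m+k)$ standard operations on $mn\times mn$ matrices, and $m=3$ in Example 1.

### C. The Proposed Learner for Lipschitz Losses

Here the labels lie in a finite set $\mathcal Y$, and $k$ is a power of two. Let $h$ be the power of two in $[4/\rho,8/\rho)$, and assume $k\ge h$. Split the seeds into $\Delta=k/h$ groups of size $h$.

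In round $t$, the label is requested by a set $Q_t$ that contains one seed from each group. Let $q_t$ and $\bar q$ be the uniform probability vectors on $Q_t$ and on $[k]$, respectively.

**Algorithm 2.**

*i) Local step.* For each unordered pair $\{r,s\}$, including $r=s$, run a copy of OMKL from (F3) on the rounds in which both seeds request the label. Let $p_t(r,s)$ be its current prediction at $x_t$. Seed $s$ can compute $p_t(r,s)$ for every $r$.

*ii) Global step.* For $\alpha\in[-1,1]$, let $Z_\alpha$ be the symmetric matrix with entries $1_{\{p_t(r,s)>\alpha\}}$. Put $F_s(\alpha)=(Z_\alpha(2q_t-\bar q))_s$, and let $\bar F_s$ be $F_s$ clipped to $[0,1]$. Seed $s$ predicts
$$\hat y_{t,s}=-1+\int_{-1}^1\bar F_s(\alpha)\,d\alpha.$$

*iii) Choice of $Q_t$.* Define
$$\xi_t=\frac12\int_{-1}^1\Big(\big|(q_t-\bar q)^{\mathsf T}Z_\alpha(q_t-\bar q)\big|+\mathbb E_s\operatorname{dist}(F_s(\alpha),[0,1])\Big)d\alpha .$$
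Given $x_1,\dots,x_t$ and $Q_1,\dots,Q_t$, this is a function $\xi_t(y)$ of the label sequence. After seeing $x_t$ and before predicting, choose the first $Q_t$ that minimizes
$$\Phi_t=\frac{3^{-t}}{|\mathcal Y|^T}\sum_{y\in\mathcal Y^T}\exp\Big(\frac{\Delta}{60}\sum_{\tau\le t}\xi_\tau(y)\Big)+\mathbb E_s\exp\big(N_t(s)-2t/h\big). \tag{5}$$
The sum runs over all label sequences, so this rule is input-driven. It takes exponential time.

## IV. Regret Analysis

The first two theorems concern the square loss $\mathcal L(\hat y,y)=(\hat y-y)^2$.

**Theorem 1.** There is an absolute constant $C_0$ with the following property. Let $\rho<1$, and suppose that either

- $k=2$ and $\rho>2-\sqrt2$, or
- $k\ge16$ and $\rho>C_0(\log\log k)/k$.

Then, for a suitable design and all $T\ge T_0(k,\rho)$, Algorithm 1 is an input-driven $(k,\rho)$-learner with
$$\mathrm{regret}_T\le C(k,\rho)\,P\min\{PD\log T,\ \sqrt{T\log T}\}.$$

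**Theorem 2.**

1. If $\rho<1/k$, every $(k,\rho)$-learner has $\mathrm{regret}_T\ge(1-k\rho)^2T$.
2. If $\rho<2-\sqrt2$, every input-driven $(2,\rho)$-learner has $\mathrm{regret}_T\ge\frac14(2-\sqrt2-\rho)^2T$.

**Remark 1.** With a constant input and every label revealed, the minimax regret is already $\Omega(\log T)$ [18]. For fixed $P$ and $D$, the dependence on $T$ in Theorem 1 is therefore optimal. Theorem 1 bounds an expectation, and this cannot be avoided: by Theorem 2 with $k=1$, each single seed has linear regret on some stream. ◇

The next theorem shows that curvature is essential.

**Theorem 3.**

1. For the absolute loss and labels in $\{-1,1\}$, every $(k,\rho)$-learner has
$$\mathrm{regret}_T\ge\max\{\sqrt{T/2},\ (1-\rho)T/k\}.$$
2. Let $\mathcal L(\cdot,y)$ be convex and 1-Lipschitz on $[-1,1]$ for each $y$ in a finite set $\mathcal Y$. Let $k$ be a power of two with $\rho T\ge2\log 2k$. Then some input-driven $(k,\rho)$-learner has
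$$\mathrm{regret}_T=O\Big(\frac{\sqrt{T\log2P}}{\rho}+\frac{T\log(2|\mathcal Y|)}{\rho k}\Big).$$
For the absolute loss with labels in $[-1,1]$, the same bound holds with $k$ in place of $|\mathcal Y|$.

For the absolute loss with fixed $P$ and $\rho$, regret $O(\sqrt T)$ thus requires $\frac12\log_2T-O(1)$ bits. This many bits suffice for binary labels, and a further $\log_2\log T$ suffice for real labels.

**Corollary 1.** Run AMKL or AMKL-AKS [1, Algorithm 2] with the absolute loss and any $M\ge1$. There is a stream satisfying assumptions (a1)–(a5) of [1] on which the regret is at least $T-\lceil T/(M+1)\rceil$ with probability one.

### A. Proof of Theorem 1

Example 1 supplies the design for $k=2$. The following lemma supplies the others.

**Lemma 1.** There is an absolute constant $C_0$ such that, if $k\ge16$ and $C_0\log\log k<k$, some design with $k$ seeds has load at most $C_0(\log\log k)/k$.

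*Proof.* See Appendix A. ∎

From here on, $C$ denotes constants that depend only on the design and on $\rho'$. In particular, they do not depend on $C_2$. Put
$$B=\beta^{-1}\log(1+k+mT)\le C\log T,\qquad \ell_t=z_t^{\mathsf T}V_t^{-1}z_t\le1/\lambda.$$
Since $\lambda\ge C_2\log T$, a large $C_2$ makes both $B/\lambda$ and $1/\lambda$ as small as we wish.

**Lemma 2.** For all $t\le T$ and all $s$, we have $0\preceq X_t\preceq BI$ and $N_t(s)\le\rho't+B$.

**Lemma 3.** If $C_2$ is large enough, then in every round (4) has a unique solution, and
$$g^{\mathsf T}V_tg\le C\ell_t,\qquad\|v_s\|\le CB\|g\|,\qquad0\preceq U_t\preceq BI .$$

*Proof.* Both lemmas are proved in Appendix B. ∎

Lemma 2 gives the label budget for large $T$. To bound the regret, fix $f\in\mathcal F$ and write
$$u_t=f(x_t)=\theta_\star^{\mathsf T}z_t,\qquad\|\theta_\star\|^2\le P,\qquad|u_t|\le1.$$
Define
$$\delta_t=\theta_t-\mathbf 1\otimes\theta_\star,\qquad\Psi_t=\delta_{t+1}^{\mathsf T}(A\otimes V_t-X_t-U_t)\,\delta_{t+1},$$
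$$\mathrm{reg}_t=\mathbb E_s(\hat y_{t,s}-y_t)^2-(u_t-y_t)^2.$$

**Lemma 4.** If $C_2$ is large enough, then $\mathrm{reg}_t+\Psi_t\le\Psi_{t-1}+C\ell_t$.

*Proof.* Let $c$ be the class of round $t$. Put $e=p-u_t\mathbf 1$, $r=y_t-p_c$ and $w=\iota_c\otimes g$. Then $\delta_{t+1}=\delta_t+rw$, and $e_{c'}=\delta_{t,c'}^{\mathsf T}z_t$ for every class $c'$.

By (4) and $\bar H\mathbf 1=\mathbf 1$, we have $Sv=0$. Hence (1) gives $\mathbb E_sv_s=v$ and $Sv_s=0$, and in particular $v_s^{\mathsf T}\theta_t=v_s^{\mathsf T}\delta_t$. Therefore
$$\hat y_{t,s}-p_c=(H_se-e)_c+v_s^{\mathsf T}\delta_t,\qquad\mathbb E_s\hat y_{t,s}-u_t=w^{\mathsf T}G_t\delta_t. \tag{6}$$
The second identity lets us cancel the label:
$$\mathrm{reg}_t+2r\,w^{\mathsf T}G_t\delta_t=\mathbb E_s(\hat y_{t,s}-p_c)^2-e_c^2\le e^{\mathsf T}(W_c+\varepsilon I)e+C_1\mathbb E_s(v_s^{\mathsf T}\delta_t)^2. \tag{7}$$
The equality follows by expanding the squares. The inequality follows from the first identity in (6) and the AM–GM inequality.

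Next we bound the terms of order $r^2$. Since $G_t\preceq A\otimes V_t$, Lemma 3 gives $w^{\mathsf T}G_tw\le C\ell_t$. It also gives
$$|v_s^{\mathsf T}w|\le CB\|g\|^2\le CB\ell_t/\lambda\le C\ell_t.$$
Since $\ell_t\le1$, it follows that $(v_s^{\mathsf T}\delta_t)^2\le2(v_s^{\mathsf T}\delta_{t+1})^2+Cr^2\ell_t$.

By the definition of $U_t$,
$$\Psi_t=\delta_t^{\mathsf T}G_t\delta_t+2r\,w^{\mathsf T}G_t\delta_t+r^2w^{\mathsf T}G_tw-2C_1\mathbb E_s(v_s^{\mathsf T}\delta_{t+1})^2 .$$
Combining this with (7) yields
$$\mathrm{reg}_t+\Psi_t\le\delta_t^{\mathsf T}G_t\delta_t+e^{\mathsf T}(W_c+\varepsilon I)e+Cr^2\ell_t. \tag{8}$$
Because $X_t\succeq\tilde X_c$ and $A\preceq\varepsilon I$,
$$\delta_t^{\mathsf T}G_t\delta_t\le\Psi_{t-1}+e^{\mathsf T}Ae-e^{\mathsf T}(W_c+3\varepsilon I)e\le\Psi_{t-1}-e^{\mathsf T}(W_c+2\varepsilon I)e .$$
Finally, $r^2=(y_t-u_t-e_c)^2\le8+2\|e\|^2$. Hence $Cr^2\ell_t\le8C\ell_t+\varepsilon\|e\|^2$ once $\lambda\ge2C/\varepsilon$. Substituting the last two bounds into (8) proves the lemma. ∎

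By Lemmas 2 and 3, $X_T+U_T\preceq2BI\preceq A\otimes V_T$ for large $C_2$, so $\Psi_T\ge0$. Also $\Psi_0\le C\lambda P$. Since $\ell_t\le-\log(1-\ell_t)=\log(\det V_t/\det V_{t-1})$, we have
$$\sum_t\ell_t\le\min\{n\log(1+T),\,T/\lambda\}\le\lambda.$$
Summing Lemma 4 over $t$ gives $\mathrm{regret}_T\le C\lambda P$, which proves Theorem 1. ∎

### B. Proof of Theorem 2

Take $x_t=0$ throughout. The comparators are then the constants in $[-1,1]$.

*Part 1.* Run all seeds on the all-zero labels. Let $\gamma_3\ge1-k\rho$ be the fraction of rounds that no seed requests. Replace the labels on those rounds by one common fair sign.

No seed observes the change, so each has expected loss at least $\gamma_3T$. The best constant has loss $(\gamma_3-\gamma_3^2)T$. Hence
$$\mathrm{regret}_T\ge\gamma_3^2T. \tag{9}$$

*Part 2.* The requested rounds no longer depend on the labels. For $s=1,2$, let $\gamma_s$ be the fraction read by seed $s$ alone, and let $\gamma_3$ be the fraction read by neither. With $\gamma=(\gamma_1+\gamma_2)/2$, the budget implies $\gamma+\gamma_3\ge1-\rho$.

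Draw fair signs $\sigma_1,\sigma_2$ with $\mathbb E\sigma_1\sigma_2=\gamma$, and an independent fair sign $\sigma_3$. Use $\sigma_1,\sigma_2,\sigma_3$ as the labels on the three kinds of rounds, and use $0$ on the rounds read by both seeds.

The predictions of seed $s$ are functions of $\sigma_s$, and $\operatorname{Var}(\sigma_{3-s}\mid\sigma_s)=1-\gamma^2$. The learner's expected loss per round is therefore at least $\gamma(1-\gamma^2)+\gamma_3$. The best constant has expected loss per round
$$2\gamma+\gamma_3-(\gamma_1^2+\gamma_2^2+2\gamma\gamma_1\gamma_2+\gamma_3^2)\le2\gamma+\gamma_3-2\gamma^2-2\gamma^3,$$
where we used $\gamma_1\gamma_2\le\gamma^2$. Thus
$$\mathrm{regret}_T\ge\gamma\big((1+\gamma)^2-2\big)T. \tag{10}$$

Let $\eta=2-\sqrt2-\rho$. If $\gamma_3\ge\eta/2$, then (9) gives the claim. Otherwise $\gamma\ge\sqrt2-1+\eta/2$, and (10) is at least $(2-\sqrt2)\eta T\ge\eta^2T/4$. ∎

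### C. Proofs of Theorem 3 and Corollary 1

*Lower bound.* Again take $x_t=0$. Clipping the predictions to $[-1,1]$ can only help the learner, and then $|\hat y-y|=1-\hat yy$. Independent fair labels give expected regret $\mathbb E|\sum_ty_t|\ge\sqrt{T/2}$, by Khintchine's inequality.

For the other term, draw a fair sign $\sigma$ and simulate seed 1. Give it a fresh fair sign whenever it requests a label, and set $y_t=\sigma$ otherwise. Let $N\ge(1-\rho)T$ be its expected number of skips.

The predictions and requests of seed 1 are independent of $\sigma$, so its expected gain $\mathbb E\sum_t\hat y_{t,1}y_t$ is zero. Every other seed gains at most $N$, because fresh signs contribute nothing in expectation. The comparator $\sigma$ gains $N$. The expected regret is therefore at least $N/k$.

*Upper bound.* If $k<h$, the trivial bound $2T$ suffices. Otherwise we use Algorithm 2 and the following lemma, which is proved in Appendix C.

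**Lemma 5.** Fix the predictions $p_t(r,s)$. If $Q_t$ takes an independent uniform seed from each group, then $\mathbb E\exp(\Delta\xi_t/60)\le3$.

Such a random $Q_t$ also satisfies $\mathbb E\exp(1_{\{s\in Q_t\}})\le\exp(2/h)$. Hence the minimizer of (5) has $\Phi_t\le\Phi_{t-1}$, and so $\Phi_T\le2$. For every seed and every label sequence, this gives
$$N_T(s)\le\frac{2T}h+\log2k\le\rho T,\qquad\sum_t\xi_t\le\frac{60\,T}{\Delta}\log(6|\mathcal Y|). \tag{11}$$

Let $\varphi=\mathcal L(\cdot,y_t)$. The function $\bar F_s-1_{\{\alpha<\hat y_{t,s}\}}$ has integral zero. It is nonpositive to the left of $\hat y_{t,s}$ and nonnegative to the right. Since $\varphi'$ is nondecreasing and $|\varphi'|\le1$,
$$\varphi(\hat y_{t,s})-\varphi(-1)\le\int\varphi'\bar F_s\le\int\varphi'F_s+\int\operatorname{dist}(F_s,[0,1]).$$
The symmetry of $Z_\alpha$ gives
$$\mathbb E_sF_s(\alpha)=q_t^{\mathsf T}Z_\alpha q_t-(q_t-\bar q)^{\mathsf T}Z_\alpha(q_t-\bar q).$$
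Consequently,
$$\mathbb E_s\varphi(\hat y_{t,s})\le\Delta^{-2}\sum_{r,s\in Q_t}\varphi(p_t(r,s))+2\xi_t. \tag{12}$$

Let $T_{rs}$ be the number of rounds with $r,s\in Q_t$. Then $\sum_{r,s}T_{rs}=\Delta^2T$, so $\sum_{r,s}\sqrt{T_{rs}}\le k\Delta\sqrt T$. Subtract $\varphi(f(x_t))$ from (12), sum over $t$, and apply (F3) to each pair. This bounds the regret by
$$O\big(h\sqrt{T\log2P}\big)+2\sum_t\xi_t,$$
and (11) gives the claim.

For real labels under the absolute loss, round each label to the nearest of $k+1$ equally spaced points. This changes the regret by at most $2T/k$. ∎

*Proof of Corollary 1.* The vector $z_i(0)$ is the same for every kernel and every draw of the features. On a stream with $x_t=0$, all local iterates therefore coincide.

This has three consequences. Assumption (a4) holds trivially. The choice of a kernel subset has no effect on the prediction. The confidence condition always holds, so the algorithm skips whenever the cap $M$ allows.

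The absolute loss is convex, symmetric and Lipschitz, it obeys the triangle inequality, and it keeps the iterates bounded. The remaining assumptions therefore hold too.

On these streams, both algorithms are thus deterministic and read at most $\lceil T/(M+1)\rceil$ labels. The lower bound above uses only such streams, so it applies with $k=1$. ∎

**Remark 2.** The proof of Lemma 3 in [1] expands the iterate as though a gradient step had been taken in an unlabeled round. The algorithm takes no such step, and the stream above violates that lemma. ◇

## V. Concluding Remarks

A deterministic criterion cannot guarantee both a constant saving in labels and sublinear regret. For the square loss, one random bit restores the optimal order of regret while 41% of the labels go unread. For the absolute loss, restoring $O(\sqrt T)$ regret takes about $\frac12\log_2T$ bits.

Three questions remain open.

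- If requests may depend on past labels, we only locate the one-bit threshold in $[\frac12,\,2-\sqrt2]$.
- For large $k$, our bounds on the threshold differ by a factor of order $\log\log k$.
- We do not know whether the rate in Theorem 3 can be attained in polynomial time.

## Appendix A: Proof of Lemma 1

*Weights.* Fix an absolute constant $\tau\in(0,1)$ with $\sum_{i\ge0}\tau^{(3/2)^i/2}\le1/12$. Define $1=t_1>t_2>\dots>t_J$ in two phases. First descend from $1$ to $\tau$ in $\lceil12/\tau\rceil$ equal steps. Then apply $t_{j+1}=t_j^{3/2}$ until $t_J\le(24k)^{-1/2}$. Thus $J=O(\log\log k)$.

Put $w_j=t_j-t_{j+1}$ for $j<J$, and put $w_J=t_J$ and $t_{J+1}=1/(2k)$. Then
$$\sum_{j\le J}w_j=1,\qquad\sum_{j\le J}\frac{w_j^2}{t_{j+1}}\le\frac14. \tag{13}$$
Indeed, the first phase, the second phase and the term $j=J$ each contribute at most $1/12$.

Choose $C_0$ so that $8J\le C_0\log\log k$ for all $k\ge16$. Under the hypothesis of the lemma, $q=J/k\le1/8$.

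*The design.* The classes are the $J$-subsets of $[k]$, with $\pi$ uniform. Seed $s$ reads the classes that contain $s$, so the load is $q$.

For $e\in\mathbb R^m$, let $\mu(I)$ be the average of $e$ over the classes that contain the set $I$. If $s\in c$, set $(H_se)_c=e_c$. Otherwise, let $(H_se)_c$ be the average, over all orderings $(s_1,\dots,s_J)$ of $c$, of
$$\sum_jw_j\,\mu(I_{j-1}\cup\{s\}),\qquad\text{where }I_j=\{s_1,\dots,s_j\}.$$
Condition (d1) holds by construction.

*Condition (d3).* Let $(s_1,\dots,s_J,s)$ be a uniform tuple of distinct seeds. For $x\notin I_{j-1}$, put
$$d_j(x)=\mu(I_{j-1}\cup\{x\})-\mu(I_{j-1}).$$
These numbers sum to zero over $x\notin I_{j-1}$. Hence the $d_j(s_j)$ are martingale differences, and
$$\operatorname{Var}_\pi(e)=\sum_j\sigma_j^2,\qquad\sigma_j=\|d_j(s_j)\|_{L^2}.$$
By exchangeability, $d_j(s)$ and each $d_j(s_i)$ with $i\ge j$ also have $L^2$ norm $\sigma_j$.

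For a given ordering, the prediction error is $F-N$, where
$$F=\sum_j(w_1+\dots+w_j)\,d_j(s_j),\qquad N=\sum_jw_jd_j(s).$$
Let $\nu=\sum_jw_j\sigma_j$, so that $\|N\|_{L^2}\le\nu$. The zero-sum property gives
$$\mathbb E[d_j(s)\mid s_1,\dots,s_J]=-\frac1{k-J}\sum_{i\ge j}d_j(s_i).$$
Therefore $|\mathbb E[FN]|\le2q\nu\|F\|_{L^2}$, and so
$$\mathbb E(F-N)^2\le(1+4q^2)\,\mathbb EF^2+2\nu^2.$$

A uniform seed lies outside a given class with probability $1-q$, and $(1-q)(1+4q^2)\le1-q/2$. By Jensen's inequality,
$$\mathbb E_s\|e-H_se\|_\pi^2\le(1-q/2)\,\mathbb EF^2+2\nu^2\le\sum_j(1-t_{j+1})\sigma_j^2+2\nu^2 .$$
The last step uses $w_1+\dots+w_j=1-t_{j+1}$ for $j<J$, and $t_{J+1}\le q/2$.

By Cauchy–Schwarz and (13), $\nu^2\le\frac14\sum_jt_{j+1}\sigma_j^2$. The right side is thus at most $\operatorname{Var}_\pi(e)-\frac12\sum_jt_{j+1}\sigma_j^2$, which proves (d3).

*Condition (d2).* The matrix $\bar H$ is invariant under permutations of $[k]$. Its $(c,c')$ entry therefore depends only on $|c\cap c'|$, so it is symmetric. It fixes $\mathbf 1$. For nonzero $e\perp\mathbf 1$, Jensen's inequality and (d3) give $\|e-\bar He\|<\|e\|$. All eigenvalues of $\bar H$ are thus positive, and $a=\mathbf 1$ works. ∎

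## Appendix B: Proofs of Lemma 2 and Lemma 3

*Lemma 2.* Let
$$\Omega_t=\operatorname{tr}\big(\exp(\beta X_t)-I\big)+\sum_s\exp\big(\beta(N_t(s)-\rho't)\big),$$
so that $\Omega_0=k$. Since $z_tz_t^{\mathsf T}$ is a projection, every $m\times m$ matrix $W$ satisfies
$$\exp(W\otimes z_tz_t^{\mathsf T})=I+(\exp W-I)\otimes z_tz_t^{\mathsf T}.$$
By (F1) and (2), the $\pi$-average of (3) is at most $\Omega_{t-1}$. The same bound then holds for its minimum.

The matrix $\tilde X_c$ differs from $X_{t-1}\succeq0$ by a matrix of rank at most $m$, so it has at most $m$ negative eigenvalues. Setting them to zero raises the trace term by at most $m$. Hence $\Omega_t\le k+mt$. Each eigenvalue of $X_t$ and each seed contributes a nonnegative term to $\Omega_t$, and both claims follow. ∎

*Lemma 3.* We argue by induction on $t$. If $U_{t-1}\preceq BI$, then $Y=X_t+U_{t-1}$ has norm at most $2B$.

The symmetry of $A$ gives $A\iota_c=a_c\bar H^{\mathsf T}\iota_c$ and $\mathbf 1^{\mathsf T}A\iota_c=a_c$. Equation (4) therefore reads
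$$a_cV_tg=z_t+Kg,\qquad\text{where }Kg=SY(\iota_c\otimes g).$$
For large $C_2$ we have $\|K\|\le2\sqrt m\,B\le a_c\lambda/2$. Both $V_t^{-1}K/a_c$ and $V_t^{-1/2}KV_t^{-1/2}/a_c$ then have norm at most $1/2$. Thus (4) has a unique solution, and
$$\|g\|\le\frac2{a_c}\|V_t^{-1}z_t\|,\qquad\|V_t^{1/2}g\|\le\frac2{a_c}\sqrt{\ell_t}.$$
Moreover, $v=\bar H^{\mathsf T}\iota_c\otimes Kg-Y(\iota_c\otimes g)$, which gives $\|v_s\|\le CB\|g\|$.

It remains to bound $U_t$. By the Sherman–Morrison formula, $\|V_\tau^{-1}z_\tau\|^2\le\operatorname{tr}(V_{\tau-1}^{-1}-V_\tau^{-1})$. The same quantity is also at most $\lambda^{-2}$. Hence
$$\operatorname{tr}U_t\le CB^2\sum_{\tau\le t}\|V_\tau^{-1}z_\tau\|^2\le CB^2\min\Big\{\frac n\lambda,\frac T{\lambda^2}\Big\}\le\frac{CB^2}{C_2\log T}\le B$$
for large $C_2$. This completes the induction. ∎

## Appendix C: Proof of Lemma 5

Fix $\alpha$ and write $Z=Z_\alpha$.

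*The clipping term.* Let $\mu=(Z\bar q)_s$. The variable $\Delta(Zq_t)_s$ is a sum of independent Bernoulli variables with total mean $\Delta\mu$. Hence
$$\mathbb E\exp(-\Delta F_s/2)\le\exp\big(\Delta\mu(\tfrac12+\exp(-1)-1)\big)\le1 .$$
Replacing $Z$ by $\mathbf 1\mathbf 1^{\mathsf T}-Z$ gives $\mathbb E\exp(\Delta(F_s-1)/2)\le1$. Therefore
$$\mathbb E\exp\big(\Delta\operatorname{dist}(F_s,[0,1])/2\big)\le3. \tag{14}$$

*The quadratic term.* Write $\Delta(q_t-\bar q)=\sum_{i\le\Delta}\zeta_i$. Here $\zeta_i$ is the indicator vector of the seed drawn from group $i$, minus its mean. The $\zeta_i$ are independent and centered. Each has coordinate sum zero and $\ell_1$ norm at most 2. Subtracting $1/2$ from every entry of $Z$ then shows that $|\zeta_i^{\mathsf T}Z\zeta_{i'}|\le2$.

Let $j\ge2$. Applying (F2) conditionally on $\zeta_i$ shows that
$$d_i=2\sum_{i'<i}\zeta_i^{\mathsf T}Z\zeta_{i'}\quad\text{satisfies}\quad\|d_i\|_{L^j}\le4\sqrt{j\Delta}.$$
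The $d_i$ are martingale differences, so a second application gives $\|\sum_id_i\|_{L^j}\le4j\Delta$. The diagonal terms contribute at most $2\Delta$.

Thus $\chi=\Delta|(q_t-\bar q)^{\mathsf T}Z(q_t-\bar q)|$ has $\|\chi\|_{L^j}\le5j$ for all $j\ge2$, and in particular $\mathbb E\chi\le10$. Using $j!\ge(j/3)^j$,
$$\mathbb E\exp(\chi/30)\le1+\frac13+\sum_{j\ge2}2^{-j}\le3. \tag{15}$$

Finally, $\Delta\xi_t/60$ is an average of variables of the forms $\chi/30$ and $\Delta\operatorname{dist}(F_s,[0,1])/30$. The lemma follows from (14), (15) and Jensen's inequality. ∎
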